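# The minimax rate of class focused online learning for every ensemble size

Claude

*Autonomous unpublished manuscript*

## Abstract

Class focused online learning (CFOL) turns an online learner with mistake bound $C$ into an ensemble of $n$ checkpoints with small risk on each of $k$ classes. We determine the best worst-class risk that any black-box method can guarantee from $T$ loss queries, for every $n$. With $\alpha=C/T$, the leading term is the largest $\varepsilon\le1$ such that $n\,\mathrm{kl}(\varepsilon\|\alpha)\le\log(1+k\alpha)$. Together with two explicit remainder terms, it gives the minimax risk up to universal constants, for every failure probability $\delta\in[2e^{-3\sqrt C},1/8]$. When the remainders are negligible and $C\gg\log^2(1/\delta)$, it gives the risk up to a factor $1+o(1)$. In particular, risk $\varepsilon$ is attainable with the optimal number of queries and $O(\log(1+k\varepsilon)/\varepsilon)$ checkpoints. The original guarantee for CFOL requires $\log(k/\delta)/\varepsilon^2$ checkpoints.

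## 1 Introduction

An adversarially trained classifier can be far less accurate on its weakest class than on average. Pethick, Chrysos and Cevher (2023) address this with CFOL, which lets the bandit algorithm Exp3 (Auer et al., 2002) choose the class of each training example. Their main theorem concerns a learner with mistake bound $C\ge k\log k$. After $T$ steps, with probability $1-\delta$, a random ensemble of $n$ checkpoints has worst-class risk at most
$$
\frac{6C}{T}+O\left(\sqrt{\frac{k\log(k/\delta)}{T}}+\sqrt{\frac{\log(k/\delta)}{n}}\right).\tag{1}
$$

This bound involves two resources: $T$ is paid during training, and $n$ is paid whenever the ensemble is stored or deployed. It leaves open how much of each is necessary and whether one can replace the other. It is also vacuous once $C/T\ge1/6$, although robust error rates are often near $1/2$. The constant in the leading term therefore matters.

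Our contributions are the following.

- We characterize the minimax worst-class risk jointly in $C,k,T,n$ and $\delta$, under a mild restriction on $\delta$ (Theorem 1). The lower bounds allow arbitrary sampling, restarts, and evaluation of old checkpoints.
- We identify the leading term with its exact constant. For large ensembles, $6C/T$ becomes $(1+o(1))C/T$.
- We attain these rates with an audited version of CFOL. The ensemble size it needs does not depend on $\delta$, and has $\log(1+k\varepsilon)$ in place of $\log k$.
- We show that CFOL itself uses an optimal number of iterations, with a step size that does not depend on $C$ (Theorem 2).

The table lists resources sufficient for risk $\varepsilon$, up to constants.

| | Queries $T$ | Ensemble size $n$ |
|---|---|---|
| Pethick et al. (2023) | $C/\varepsilon+k\log(k/\delta)/\varepsilon^2$ | $\log(k/\delta)/\varepsilon^2$ |
| Shalev-Shwartz and Wexler (2016), one example per class | $(C+k\log(k/\delta))/\varepsilon$ | $\log(k/\delta)/\varepsilon$ |
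| Theorem 1 | $(C+k\log(\min\{C,k\}/\delta))/\varepsilon$ | $\log(1+k\varepsilon)/\varepsilon$ |

## 2 Related work

**Minimizing the maximum.** The closest results are (1) and focused online learning (Shalev-Shwartz and Wexler, 2016). The latter already has a $1/\varepsilon$ rate when every example is its own class, so that rate alone is not our contribution. Li and Liu (2023) and Saito et al. (2023) treat the worst class by no-regret dynamics and by boosting.

**Learning from several distributions.** Haghtalab et al. (2022) obtain $1/\varepsilon^2$ rates for group distributionally robust optimization. Zhang and Zhou (2025) interpolate between realizable and agnostic rates for VC classes, up to logarithms. These guarantees concern sample size rather than a prescribed ensemble size.

Our loop of training, testing and reweighting follows collaborative PAC learning (Blum et al., 2017; Chen et al., 2018; Nguyen and Zakynthinou, 2018). Lemma 6 adapts the idea of hiding rare examples from the lower bounds in that literature. Validating the checkpoints of an online learner goes back to Littlestone (1989).

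**Sparse strategies.** Sampling gives near-optimal mixed strategies of logarithmic support (Althöfer, 1994; Lipton and Young, 1994). Klein and Young (2015) prove lower bounds on the support using random matrices. Freund and Schapire (1999) give relative-entropy iteration bounds for multiplicative weights, again with a random-matrix lower bound. Lemma 5 builds on these constructions.

For additive error $v$, Grønlund et al. (2019) use discrepancy theory to reduce the support from $\log k/v^2$ to $\Theta(\log(kv^2)/v^2)$. Our $\log(1+k\alpha)$ is a multiplicative counterpart. These algorithms see entire payoff vectors, whereas we pay for each observed loss.

**Barrier potentials.** Our class weights are implicitly normalized, as in Audibert and Bubeck (2009), and have the classical Bose–Einstein form. The idea of removing a logarithm by replacing exponential weights with a barrier comes from spectral sparsification (Batson et al., 2012; Allen-Zhu et al., 2015).

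## 3 Problem formulation and preliminaries

**Notation.** Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We write $\mathrm{kl}(x\|z)=x\log\frac xz+(1-x)\log\frac{1-x}{1-z}$.

Class $y\in[k]$ consists of a finite set $\mathcal N_y$ of examples. The loss of model $\theta$ on example $i\in\mathcal N_y$ is $L_{y,i}(\theta)\in[0,1]$. In adversarial training, this is the loss under the worst perturbation. Its mean over $i$ is $\widehat L_y(\theta)$, and $\widehat L(\theta)$ is the vector of these means. A *draw from* $p\in\Delta_k$ picks $y\sim p$ and then a uniform $i\in\mathcal N_y$.

A learner consists of an initial state $\theta^1$ and a rule $\operatorname{ModelUpdate}(\theta,y,i)$. A *black-box procedure* knows the class sizes and starts with the single checkpoint $\theta^1$. In one *query* it names a stored checkpoint $\theta$ and an example $(y,i)$, observes $L_{y,i}(\theta)$, and may store $\operatorname{ModelUpdate}(\theta,y,i)$ as a new checkpoint. It observes nothing else, and it may be adaptive and randomized.

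After at most $T$ queries, the procedure returns checkpoints $\vartheta_1,\dots,\vartheta_m$ with $m\le n$, where repetitions are allowed. As in (1), their *worst-class risk* is
$$
\max_{y\in[k]}\frac1m\sum_{j=1}^m\widehat L_y(\vartheta_j).
$$

Throughout, $1\le C\le T$ and $0<\delta\le1/8$. We set
$$
\alpha=\frac CT,\qquad D=\min\{C,k\},\qquad \Gamma=\log\frac{2D}{\delta}\ge\log16,\qquad \Lambda=\log(1+k\alpha).
$$

## 4 Method

CFOL with mixing parameter $1/2$ starts from $w=0$. At step $t$ it sets $q^t_y\propto e^{w_y}$, draws $(y^t,i^t)$ from $p^t=q^t/2+\mathbf 1/(2k)$, and updates the model on that example. It then adds $\eta L_{y^t,i^t}(\theta^t)/p^t_{y^t}$ to $w_{y^t}$. (The pseudocode of Pethick et al. prints a minus sign here. We use the sign that their regret analysis requires.) The output is $n$ checkpoints drawn independently and uniformly from $\theta^1,\dots,\theta^T$.

### 4.1 Audited variant of CFOL

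Checkpoints chosen at random may happen to fail on the same class. We instead select them one at a time, estimate the class risks of each, and direct further training at the classes on which the selected checkpoints are weak.

The method takes a number of rounds $m$, a mixing parameter $\gamma\in(0,1/2]$ and a step size $\lambda>0$. Put
$$
\kappa=1+\gamma,\qquad a=\kappa^{13}\alpha,\qquad u=\min\{1,ka/\gamma\},
$$
$$
\beta=\frac{e^{\lambda u}-1}{u},\qquad A=\frac{a\beta}{\gamma(1+a\beta)}.\tag{2}
$$
Given accumulated risk estimates $G\in\mathbb R^k$, the class weights are
$$
q_y(G)=\frac{A}{e^{\lambda(\nu-G_y)}-1},\tag{3}
$$
where $\nu=\nu(G)>\max_yG_y$ is the unique number for which they sum to one. Far below $\nu$ these are exponential weights. Near $\nu$ they form a barrier.

The remaining parameters are
$$
\tau=\frac{4\Gamma}{\gamma},\qquad b=\left\lfloor\frac{\gamma T}{(1+4\gamma)m}\right\rfloor,\qquad v=\left\lceil\frac{\tau}{\gamma^2\alpha}\right\rceil,\qquad H=\left\lceil\frac{4(m+\tau)}{\gamma}\right\rceil.
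$$

> **Algorithm 1: Audited CFOL**
>
> Set $G=0$. For $j=1,\dots,m$:
>
> 1. **Weigh.** Set $p=(q(G)+\gamma\mathbf 1/k)/\kappa$.
> 2. **Train.** Continue training for a block of $b$ fresh draws from $p$. If the total loss of the block exceeds $\gamma C/m$, repeat this step without resetting the learner.
> 3. **Select.** In one *trial*, pick uniformly one of the $b$ checkpoints that incurred the losses of the last block. Accept it if its mean loss on $v$ fresh draws from $p$ is at most $\kappa^8\alpha$. Run trials until a checkpoint $\vartheta_j$ is accepted. If this would take the whole run beyond $H$ trials, give up and return $\theta^1$.
> 4. **Audit.** For each $y$, let $g_y$ be the mean loss of $\vartheta_j$ on $\lceil bp_y\rceil$ independent uniform examples of class $y$. Set $G\leftarrow G+g$.
>
> Return $\vartheta_1,\dots,\vartheta_m$.

The audit uses new examples, so acceptance in Step 3 does not bias $g$.

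### 4.2 Convergence rate

We use the assumption of Pethick et al., without their requirement $C\ge k\log k$.

**Assumption 1.** For every sequence of examples $(y^t,i^t)_{t\le T}$, the iterates $\theta^{t+1}=\operatorname{ModelUpdate}(\theta^t,y^t,i^t)$ satisfy $\sum_{t=1}^TL_{y^t,i^t}(\theta^t)\le C$.

Call $\varepsilon$ *achievable* if some black-box procedure has worst-class risk at most $\varepsilon$ with probability at least $1-\delta$, on every dataset and learner satisfying Assumption 1. The procedure may depend on $C,k,T,n,\delta$. The *minimax risk* $R=R(C,k,T,n,\delta)$ is the infimum of the achievable values. Define
$$
\varepsilon_n=\max\{\varepsilon\in[\alpha,1]:\ n\,\mathrm{kl}(\varepsilon\|\alpha)\le\Lambda\},\qquad
r_n=\frac{\min\{1,k\alpha\}}{n}+\frac{k\Gamma}{T}.
$$

**Theorem 1.**

*(a) For every $\xi\in(0,1)$ there is a constant $c_\xi$ such that, whenever $C\ge c_\xi\Gamma^2$,*
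$$
(1-\xi)\,\varepsilon_n-c_\xi r_n\ \le\ R\ \le\ (1+\xi)\,\varepsilon_n+c_\xi r_n.
$$

*(b) Whenever $C\ge\Gamma^2/16$, and in particular whenever $\delta\ge2e^{-3\sqrt C}$,*
$$
R\asymp\min\{1,\ \varepsilon_n+r_n\}.
$$

*Algorithm 1 attains the upper bounds whenever they are nontrivial. Both lower bounds hold without the conditions relating $C$ to $\Gamma$.*

Since $\mathrm{kl}(\varepsilon\|\alpha)\asymp\varepsilon\log(\varepsilon/\alpha)$ for $\varepsilon\ge2\alpha$, part (b) can be written as
$$
R\asymp\min\left\{1,\ \frac{C+k\Gamma}{T}+\frac{\min\{1,k\alpha\}}{n}+\frac{\Lambda}{n\log\big(e+\Lambda/(n\alpha)\big)}\right\}.
$$
Three cases illustrate the result.

*The fewest queries.* For small $\varepsilon$, risk $\varepsilon$ requires $T\gtrsim(C+k\Gamma)/\varepsilon$. This many queries suffice, with $n\asymp\log(1+k\varepsilon)/\varepsilon$. If $C\gtrsim k\Gamma$, then $\alpha\asymp\varepsilon$ at this budget, and the ensemble size is optimal as well.

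*A single model.* For $n=1$ we get $R\asymp\min\{1,kC/T\}$. Pethick et al. observe that one model is enough in their experiments. Assumption 1 alone cannot explain this, since for one model the dependence on $C$ and $k$ is multiplicative.

*Constant error rates.* Fix $\alpha\in(0,1)$, $\delta$ and $z>0$. Let $k\to\infty$ with $T/(k\log k)\to\infty$ and $n\sim z\log k$. Part (a) gives the exact limit
$$
R\to\max\{\varepsilon\in[\alpha,1]:\ \mathrm{kl}(\varepsilon\|\alpha)\le1/z\}.
$$
For $\alpha=1/2$, the limit is below one exactly when $z>1/\log2$, and it decreases to $1/2$ as $z$ grows.

The second result needs no audits, no knowledge of $C$, and no condition relating $C$ to $\delta$.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, CFOL with $\eta=1/(2k)$ has worst-class risk at most*
$$
\frac{6C}{T}+\frac{19k\Gamma}{T}+\frac{3\Gamma}{n}.
$$

By the lower bound in Theorem 1(b), this is optimal up to constants for all $\delta\le1/8$ once $n\ge T/k$. Appendix A proves the upper bounds and Appendix B the lower bounds.

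## 5 Conclusion

We have determined how the best attainable worst-class risk depends on training effort and ensemble size, including the constant in the leading term. The results are theoretical, and the constants multiplying the remainder are large. The lower bounds concern black-box procedures and the averaged risk in (1), so they do not cover majority votes or methods that inspect the model. For small ensembles and $\log(1/\delta)\gg\sqrt C$, we have not determined the minimax risk.

## A Convergence analysis

### A.1 Preliminary and notation

We write $c_\gamma$ for constants that depend only on $\gamma$ and may change between occurrences. Let
$$
\varphi_n(\lambda)=\frac{\Lambda/n+\log(1+\alpha(e^\lambda-1))}{\lambda}.
$$
We have $\mathrm{kl}(\varepsilon\|\alpha)\ge\lambda\varepsilon-\log(1+\alpha(e^\lambda-1))$, with equality at $\lambda=\log\frac{\varepsilon(1-\alpha)}{\alpha(1-\varepsilon)}$ when $\alpha<\varepsilon<1$. Hence
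$$
\varepsilon_n\le\varphi_n(\lambda)\ \text{ for all }\lambda>0,\qquad\text{with equality at some }\lambda^*>0\text{ if }\varepsilon_n<1.\tag{4}
$$
Taking $\lambda=1$ gives
$$
\varepsilon_n\le2\alpha+\Lambda/n\le3kC/T.\tag{5}
$$

The first part of the next lemma is the usual multiplicative Chernoff bound. The second part is what replaces $\log k$ by $\log D$.

**Lemma 1.** *Let $(X_t)$ be a finite sequence adapted to $(\mathcal F_t)$. Suppose that, given $\mathcal F_{t-1}$, $X_t$ is a sum of independent $[0,1]$-valued variables and has mean $\mu_t$. For $\gamma\in(0,1]$ and $\tau>0$, each of the inequalities*
$$
\sum_t\mu_t\le(1+\gamma)\Big(\sum_tX_t+\frac\tau\gamma\Big),\qquad \sum_tX_t\le(1+\gamma)\sum_t\mu_t+\frac\tau\gamma\tag{6}
$$
*fails with probability at most $e^{-\tau}$. Given $k$ such sequences with $\mathbb E\sum_{t,y}\mu_{t,y}\le B$, with probability at least $1-\min\{k,B\}e^{-\tau}$,*
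$$
\sum_t\mu_{t,y}\le1+(1+\gamma)\Big(\sum_tX_{t,y}+\frac\tau\gamma\Big)\quad\text{for all }y.\tag{7}
$$

*Proof.* By convexity, $\mathbb E[e^{zX_t}\mid\mathcal F_{t-1}]\le\exp((e^z-1)\mu_t)$ for real $z$. Also $1-e^{-\gamma}\ge\gamma/(1+\gamma)$ and $e^\gamma-1\le\gamma(1+\gamma)$. So the running products of $\exp(\gamma\mu_t/(1+\gamma)-\gamma X_t)$ and of $\exp(\gamma X_t-\gamma(1+\gamma)\mu_t)$ are supermartingales. Markov's inequality gives (6).

Let $\sigma_y$ be the first $t$ with $\sum_{t'\le t}\mu_{t',y}>1$, or $\infty$ if there is none. The event $\{\sigma_y=t\}$ belongs to $\mathcal F_{t-1}$. Conditionally on it, apply (6) to the terms from $t$ onwards. The earlier means sum to at most one, so (7) fails for $y$ with probability at most $\mathbb P(\sigma_y<\infty)e^{-\tau}$. By Markov's inequality, $\sum_y\mathbb P(\sigma_y<\infty)\le\min\{k,B\}$. ∎

### A.2 Convergence results

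We begin with a deterministic property of the weights.

**Lemma 2.** *Let $a,u,\lambda>0$ and $\gamma\in(0,1/2]$, and define $q$ by (2) and (3). Let $G^0=0$ and $G^j=G^{j-1}+g^j$, where $g^j\in[0,u]^k$ and $\langle q(G^{j-1}),g^j\rangle\le a$. Then*
$$
\frac1m\max_yG^m_y\le V_m(\lambda):=\frac{1+\log(1+ka\beta/\gamma)}{\lambda m}+(1+2\gamma)\frac{\log(1+a\beta)}{\lambda}.
$$

*Proof.* For $\nu>\max_yG_y$, define
$$
F(G,\nu)=\lambda\nu-A\sum_y\log\big(1-e^{\lambda(G_y-\nu)}\big).
$$
Its derivative in $\nu$ is $\lambda\big(1-\sum_yA/(e^{\lambda(\nu-G_y)}-1)\big)$, which is increasing and vanishes at $\nu(G)$. Thus $F(G):=F(G,\nu(G))$ is the minimum over $\nu$, and $F(G)\ge\lambda\max_yG_y$. At $G=0$,
$$
F(0)=\log(1+kA)+kA\log\Big(1+\frac1{kA}\Big)\le\log(1+ka\beta/\gamma)+1.
$$

Consider one step from $G$ to $G+g$. Write $q=q(G)$, $\nu=\nu(G)$ and $\nu'=\nu+\lambda^{-1}\log(1+a\beta)$. Then
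$$
\frac{1-e^{\lambda(G_y+g_y-\nu')}}{1-e^{\lambda(G_y-\nu)}}=1-x_y,\qquad x_y=\frac{q_y}{A}\left(\frac{e^{\lambda g_y}}{1+a\beta}-1\right).
$$
Convexity gives $e^{\lambda g_y}\le1+\beta g_y$, so $\sum_yx_y\le0$. Since $g_y\ge0$, we also have $x_y\ge-\gamma q_y$. The negative parts of the $x_y$ therefore sum to at most $\gamma$, and hence so do the positive parts.

It follows that $|x_y|\le1/2$, which shows $\nu'>\max_y(G_y+g_y)$, and that $\sum_yx_y^2\le2\gamma^2$. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
$$
F(G+g)-F(G)\le F(G+g,\nu')-F(G,\nu)\le\log(1+a\beta)+2\gamma^2A\le(1+2\gamma)\log(1+a\beta).
$$
The last step uses $z/(1+z)\le\log(1+z)$. Summing over the $m$ steps proves the lemma. ∎

Next we show that Algorithm 1 meets the hypotheses of Lemma 2 within its budget. Put $K=600\gamma^{-6}$.

**Lemma 3.** *Suppose that Assumption 1 holds, that $C\ge K\Gamma^2$, and that*
$$
1\le m\le m_0:=\left\lfloor\min\Big\{Kk,\ \frac{C}{K\Gamma},\ \frac{T}{Kk}\Big\}\right\rfloor.
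$$
*Then Algorithm 1 makes at most $T$ queries. With probability at least $1-\delta$, its worst-class risk is at most $\kappa V_m(\lambda)+Kk\Gamma/T$.*

*Proof.* The bound $m\le T/(Kk)$ gives $b\ge k/\gamma$, so $b+1\le\kappa b$. Together with $1+4\gamma\le\kappa^4$, this gives the first statement in
$$
\kappa^{-5}\gamma T\le mb\le\frac{\gamma T}{1+4\gamma},\qquad 30(m+\tau)\tau\le\gamma^4C.\tag{8}
$$
The second holds because $30m\tau\le\gamma^5C/5$ and $30\tau^2\le4\gamma^4C/5$. From (8) and the definition of $v$,
$$
\gamma C/m\le\kappa^5\alpha b,\qquad \tau/\gamma\le\gamma\kappa^5\alpha b,\qquad \tau/\gamma\le\gamma\alpha v.\tag{9}
$$

*Budget.* There are at most $m/\gamma+m$ training blocks. Otherwise the first $\lfloor m/\gamma\rfloor+m+1$ blocks, whose total length is at most $T$, would include more than $m/\gamma$ blocks of loss above $\gamma C/m$. This contradicts Assumption 1.

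Each audit costs at most $b+k\le2b$ queries. Training and audits together thus cost at most $(1/\gamma+3)mb\le T(1+3\gamma)/(1+4\gamma)$. By (8), the trials cost at most
$$
Hv\le\frac{10(m+\tau)\tau}{\gamma^3\alpha}\le\frac{\gamma T}{3}\le\frac{\gamma T}{1+4\gamma}.
$$
The total is at most $T$.

*Risk.* We use Lemma 1 in five ways. In (i)–(iii), we apply (6) conditionally on the history before each block, trial or audit, and simplify with (9).

(i) In each block, the sum of $\langle p,\widehat L(\theta^t)\rangle$ is at most $\kappa(\text{block loss}+\tau/\gamma)$. For a block that passes Step 2, the average of $\langle p,\widehat L(\theta^t)\rangle$ is then at most $\kappa^7\alpha$.

(ii) In each trial of a checkpoint $\theta$, we have $\langle p,\widehat L(\theta)\rangle\le\kappa(\text{observed mean}+\gamma\alpha)$. Hence $\langle p,\widehat L(\vartheta_j)\rangle\le\kappa^{10}\alpha$.

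(iii) In each audit, $b\langle p,g\rangle$ is a sum of independent $[0,1]$-valued variables, because an example of class $y$ has coefficient $bp_y/\lceil bp_y\rceil$. So
$$
\langle p,g\rangle\le\kappa\langle p,\widehat L(\vartheta_j)\rangle+\gamma\kappa^5\alpha\le\kappa^{12}\alpha,
$$
where the last step uses (ii). By Step 1, this implies $\langle q(G),g\rangle\le a$ and $g\in[0,u]^k$.

(iv) Call a trial *fair* if the average of $\langle p,\widehat L(\theta^t)\rangle$ over its block is at most $\kappa^7\alpha$. This is determined before the trial. By Markov's inequality, a fair trial accepts with conditional probability at least $1-1/\kappa\ge\gamma/2$.

For $t\le H$, let $X_t=0$ if trial $t$ takes place, is fair and rejects, and let $X_t=1$ otherwise. The conditional means sum to at least $H\gamma/2\ge2(m+\tau)$. So (6), with parameter $1$, gives $\sum_tX_t\ge m$. Under (i) all trials are fair, and therefore the algorithm does not give up.

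(v) Put $s=\gamma b/(\kappa k)$, so that $s\le bp_y$ for all $y$. Let $I_j$ indicate that audit $j$ takes place and $\langle p,\widehat L(\vartheta_j)\rangle\le\kappa^{10}\alpha$. Let $g^j$ be the result of that audit. Given the history before it, $X_{j,y}=I_jsg^j_y$ is a sum of independent $[0,1]$-valued variables with mean $\mu_{j,y}=I_js\widehat L_y(\vartheta_j)$. By (8), $\sum_{j,y}\mu_{j,y}\le\kappa^{10}\alpha mb\le10C$. Thus (7) holds except with probability $10De^{-\tau}$.

Since $m\le KD$, the total failure probability in (i)–(v) is at most
$$
(m/\gamma+2m+H+1+10D)e^{-\tau}\le1200\,\tau\gamma^{-7}De^{-\tau}\le De^{-\Gamma}\le\delta.
$$
The middle inequality uses $\tau\ge22$, $1/\gamma\le\tau/11$ and $\Gamma\le\tau/8$.

When (i)–(v) all hold, every $I_j$ equals one and Lemma 2 applies. Dividing (7) by $sm$ gives, for every $y$,
$$
\frac1m\sum_j\widehat L_y(\vartheta_j)\le\kappa V_m(\lambda)+\frac{1+\kappa\tau/\gamma}{sm}.
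$$
Finally, $1+\kappa\tau/\gamma\le7\Gamma/\gamma^2$ and $sm\ge\gamma^2T/(\kappa^6k)$, so the last term is at most $Kk\Gamma/T$. ∎

**Proof of the upper bounds in Theorem 1.** Fix $\gamma$ and assume $C\ge K\Gamma^2$. We show that
$$
R\le\kappa^{18}\varepsilon_n+c_\gamma r_n.\tag{10}
$$
Since $R\le1$, we may assume $\varepsilon_n<1$ and $T\ge Kk$. Then $m_0\ge1$ and $\Lambda\le\log(1+D)\le\Gamma$.

We need two estimates of $V_m$. For $\lambda=\gamma/u$ we have $\beta\le\kappa\lambda$. Using $\log(1+z)\le z$, $u\le ka/\gamma$ and $\kappa\gamma\le1$,
$$
V_m(\gamma/u)\le\frac{u+\kappa ka}{\gamma m}+\kappa^3a\le\frac{2ka}{\gamma^2m}+\kappa^3a.\tag{11}
$$
For general $\lambda$ we have $\beta\le e^\lambda-1$, so $1+ka\beta/\gamma\le\kappa^{13}\gamma^{-1}e^\lambda(1+k\alpha)$. Using $\log(1+tz)\le t\log(1+z)$ for $t\ge1$,
$$
V_m(\lambda)\le\kappa^{15}\varphi_m(\lambda)+c_\gamma/m\qquad\text{for }\lambda\ge\gamma.\tag{12}
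$$

Take $m=\min\{n,m_0\}$. At least one of the following cases applies.

- **$m=n$ and $k\alpha\le1$.** By (11), $V_m\le\kappa^{16}\alpha+c_\gamma k\alpha/n$.
- **$m=n$ and $k\alpha>1$.** Take $\lambda=\max\{\lambda^*,\gamma\}$, with $\lambda^*$ from (4). If $\lambda^*<\gamma$, then $\varphi_n(\gamma)\le\Lambda/(n\gamma)+\kappa\alpha\le\kappa\varphi_n(\lambda^*)$, because $\log(1+\alpha(e^\lambda-1))\ge\alpha\lambda$. In either case, (12) gives $V_m\le\kappa^{16}\varepsilon_n+c_\gamma/n$.
- **$m\ge Kk/2$.** By (11), $V_m\le\kappa^{17}\alpha$.
- **$m\ge C/(2K\Gamma)$.** By (11), $V_m\le\kappa^{16}\alpha+c_\gamma k\Gamma/T$.
- **$m\ge T/(2Kk)$.** By (12) with $\lambda=\gamma$, $V_m\le\kappa^{16}\alpha+c_\gamma(1+\Lambda)/m\le\kappa^{16}\alpha+c_\gamma k\Gamma/T$.

Since $\alpha\le\varepsilon_n$, Lemma 3 gives (10). Choosing $\gamma$ with $\kappa^{18}\le1+\xi$ proves the upper bound in (a).

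For (b), fix $\gamma=1/2$ and replace $C$ by $C'=tC$, which is also a valid mistake bound for $t\ge1$. The corresponding $\Gamma'$ is at most $(1+\log t)\Gamma$. As $\Gamma^2\le16C$, a sufficiently large universal $t$ ensures $C'\ge K\Gamma'^2$.

If $C'>T$, then $\varepsilon_n\ge1/t$ and there is nothing to prove. Otherwise apply (10) with $C'$. The replacement multiplies $r_n$ and $\varphi_n$ by at most $t$, and hence, by (4), also $\varepsilon_n$. ∎

**Proof of Theorem 2.** The increment of $w_y$ at step $t$ is some $X_{t,y}\in[0,1]$ with conditional mean $\mu_{t,y}=\widehat L_y(\theta^t)/(2k)$. Since $q^t_y\le2p^t_y$, step $t$ multiplies $\sum_ye^{w_y}$ by at most $1+(e-1)L_{y^t,i^t}(\theta^t)/k$. The final sum is thus at most $ke^x$, where $x=(e-1)C/k$. Each summand is at least one, so
$$
e^{w_y}\le1+k(e^x-1)\le e^x(1+k\min\{1,x\})\le e^x(1+2D)\le e^{x+\Gamma}.
$$

Moreover, $\mathbb E\sum_{t,y}\mu_{t,y}\le\mathbb E\sum_t\langle p^t,\widehat L(\theta^t)\rangle\le C$. Apply (7) with $\gamma=1/4$ and $\tau=\Gamma$. With probability at least $1-\delta/2$, for all $y$,
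$$
\bar L_y:=\frac1T\sum_t\widehat L_y(\theta^t)\le\frac{2k}{T}\Big(1+\frac54(x+5\Gamma)\Big)\le\frac{4.3\,C+13.3\,k\Gamma}{T}.
$$

Now condition on the training run. Let $S_y$ be the sum of the class-$y$ risks of the $n$ sampled checkpoints, so that $\mathbb Ee^{S_y/2}\le e^{0.65n\bar L_y}$. For $z>0$, Markov's inequality applied to $e^{S_y/2}-1$ gives
$$
\mathbb P(S_y\ge1.3n\bar L_y+2z)\le\frac{e^{0.65n\bar L_y}-1}{e^{0.65n\bar L_y+z}-1}\le\frac{\min\{1,n\bar L_y\}}{e^z-1}.
$$
Over the training run, the sum of the last numerators has expectation at most $\min\{k,2nkC/T\}\le D(1+2nk/T)$. With $z=\Gamma+1+2nk/T$, the probability that any of these events occurs is at most $\delta/2$. Otherwise
$$
S_y/n\le1.3\bar L_y+2(\Gamma+1)/n+4k/T\quad\text{for all }y,
$$
and the theorem follows from $\Gamma\ge\log16$. ∎

## B Lower bounds

The constant loss $L_{y,i}\equiv\alpha$ satisfies Assumption 1, so
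$$
R\ge\alpha.\tag{13}
$$
The remaining constructions are random and have zero-one losses. If a procedure fails with probability above $\delta$ on a random instance, then it does so on some fixed instance.

### B.1 The cost of a small ensemble

A *design* is a zero-one matrix with one row per example. Each column lists the losses of one model. The *value* of a design is the smallest worst-class risk of a multiset of at most $n$ columns.

Fix $\gamma\in(0,1/2]$ and put $W=\kappa^2/\alpha$. For a sequence of rows, let $X$ be the first position at which a uniformly random column has entry one. Call the design *$\rho$-slow* if there is an integer $x_0\le\rho W$ such that $\mathbb E\min\{X,x_0\}\ge W$ for every sequence of rows.

**Lemma 4.** *If $C$ is at least a constant depending on $\gamma$ and $\rho$, then $R$ is at least the value of any $\rho$-slow design.*

*Proof.* The learner has states $0,1,\dots,\lfloor C\rfloor$ and starts at $0$. State $d<\lfloor C\rfloor$ has the losses of an independent uniform column $J_d$, and the last state has zero loss. An update with loss one advances the state, and any other update leaves it unchanged. Assumption 1 holds.

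Let $X_d$ count the queries to state $d$ up to and including the first that returns one, with $X_d=\infty$ if there is none. No later state is available before that query. Hence $X_d$ is determined by the procedure's random seed and $J_0,\dots,J_d$.

Given the seed and $J_0,\dots,J_{d-1}$, the rows queried at state $d$ form a fixed sequence for as long as the answers are zero. So $\min\{X_d,x_0\}$ has conditional mean at least $W$. Apply (6) to $\min\{X_d,x_0\}/x_0$ with $\tau=1$. With probability at least $1-1/e>\delta$,
$$
\sum_{d<\lfloor C\rfloor}X_d\ge\Big(\frac{\lfloor C\rfloor}{\kappa}-\frac\rho\gamma\Big)W>\frac{CW}{\kappa^2}=T,
$$
provided $C$ is large enough. On this event the last state is never reached, and every returned checkpoint is a column of the design. ∎

We next construct a design that is slow and has a large value. Slowness requires a separate argument: sparse rows are not enough for the sharp constant, since a procedure could find errors faster by scanning rows with disjoint supports.

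The standard inequality $\mathrm{kl}(\varepsilon\|\alpha)\ge(\varepsilon-\alpha)^2/(2\varepsilon)$ for $\varepsilon\ge\alpha$ shows that
$$
\varepsilon_n\ge\kappa\alpha\quad\Longrightarrow\quad n\varepsilon_n\le2\kappa^2\Lambda/\gamma^2.\tag{14}
$$

**Lemma 5.** *There are constants $h_\gamma,\rho_\gamma$ such that, if $\varepsilon_n\ge\kappa\alpha$ and $n\varepsilon_n\ge h_\gamma$, then some $\rho_\gamma$-slow design has value at least $(1-\gamma)\kappa^{-5}\varepsilon_n$.*

*Proof.* Implied constants in this proof depend only on $\gamma$. By (14), we can make $\Lambda$ as large as we wish by increasing $h_\gamma$, and $o(1)$ refers to this limit. Put
$$
\zeta=\kappa^{-4},\qquad \pi=\zeta\alpha,\qquad h=\lfloor\zeta n\varepsilon_n\rfloor,\qquad M=\lceil\Lambda^2/\alpha\rceil.
$$
We have $k=(e^\Lambda-1)/\alpha$, while (14) gives $h=O(\Lambda)$ and $n=O(\Lambda/\alpha)$. So for large $h_\gamma$,
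$$
n\le M\le k/2,\qquad \pi\le h/n\le\zeta\varepsilon_n,\qquad h/n\ge\kappa^{-5}\varepsilon_n.
$$
Each class has one example, and the design has $M$ columns. Its first $M$ rows form the identity matrix. All other entries are independent Bernoulli$(\pi)$ variables.

*Slowness.* Let $x_0=\lceil\log(\kappa/\gamma)/\pi\rceil$. Then $1/\alpha\le x_0=O(1/\alpha)$, so $x_0\le\rho_\gamma W$ and $x_0\le k$. The number of sets of at most $x_0$ rows is at most $(ek/x_0)^{x_0}=e^{O(\Lambda/\alpha)}$.

Fix a set of at most $x\le x_0$ rows. Each column independently vanishes on the random rows of this set with probability at least $(1-\pi)^x$. By Hoeffding's inequality, the fraction of such columns is at least $(1-\pi)^x-\Lambda^{-1/4}$, except with probability $e^{-2\Lambda^{3/2}/\alpha}$. The identity rows in the set remove a further fraction of at most $x_0/M=o(1)$.

By a union bound, with probability $1-o(1)$ every sequence of rows satisfies
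$$
\mathbb E\min\{X,x_0\}=\sum_{x=0}^{x_0-1}\mathbb P(X>x)\ge\frac{1-(1-\pi)^{x_0}}{\pi}-o(x_0)\ge\frac{1}{\kappa\pi}-o(x_0)\ge\frac1{\kappa^2\pi}=W.
$$

*Value.* Fix a multiset of at most $n$ columns, and let $w\in\Delta_M$ be its vector of frequencies. If some $w_i>h/n$, an identity row has risk above $h/n$. Otherwise choose a set $S$ of exactly $n$ columns containing the support of $w$.

For $1\le h\le n$, a random row has exactly $h$ ones in $S$ with probability at least $(8h)^{-1/2}e^{-n\,\mathrm{kl}(h/n\|\pi)}$ (Ash, 1965, Lemma 4.7.1; the case $h=n$ is immediate). By monotonicity and joint convexity of relative entropy,
$$
n\,\mathrm{kl}(h/n\|\pi)\le n\,\mathrm{kl}(\zeta\varepsilon_n\|\zeta\alpha)\le\zeta n\,\mathrm{kl}(\varepsilon_n\|\alpha)\le\zeta\Lambda.
$$
Given that there are exactly $h$ ones in $S$, their positions form a uniform subset, so the entries are negatively correlated. The risk of $w$ on this row then has mean $h/n$ and variance at most $(h/n)\sum_iw_i^2\le(h/n)^2$. By Cantelli's inequality, it is at least $(1-\gamma)h/n$ with conditional probability at least $\gamma^2/2$.

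There are at least $k/2$ independent random rows. The probability that none has risk at least $(1-\gamma)h/n$ is therefore at most
$$
\exp\left(-\frac{k\gamma^2e^{-\zeta\Lambda}}{4\sqrt{8h}}\right)\le\exp\left(-\Omega\Big(\frac{e^{(1-\zeta)\Lambda}}{\alpha\sqrt\Lambda}\Big)\right).
$$
The number of multisets is at most $2^{M+n}=e^{O(\Lambda^2/\alpha)}$. So with probability $1-o(1)$ the value is at least $(1-\gamma)h/n$. Some matrix therefore has both properties. ∎

### B.2 The cost of inspecting every class

**Lemma 6.** $R\gtrsim\min\{1,k\Gamma/T\}$.

*Proof.* Each class has $N$ examples, and at most $C$ classes are *hard*. Each example of a hard class is independently *marked* with probability $\pi\le1/2$. The learner's state is a set of repaired classes, initially empty. Its loss is one exactly on the marked examples of unrepaired classes, and an update on such an example repairs its class. Assumption 1 holds.

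Choose $N$ so large that, with probability at least $1-\delta/2$, every hard class has a marked fraction of at least $\pi/2$. Call a hard class *missed* if none of its marked examples is queried. On a missed class, every checkpoint has risk equal to the marked fraction. Thus $R\ge\pi/2$ if every procedure misses a hard class with probability at least $2\delta$. We give two choices of hard classes, and use $1-\pi\ge e^{-2\pi}$ in both.

*Dependence on $\delta$.* Run the procedure with all answers equal to zero. Some class receives at most $T/k$ queries in expectation, and hence at most $2T/k$ with probability at least $1/2$. Make only this class hard, with
$$
\pi=\min\Big\{\frac12,\ \frac{k}{4T}\log\frac1{4\delta}\Big\}.
$$
The run is unchanged until a mark is queried, so the class is missed with probability at least $\frac12e^{-4\pi T/k}\ge2\delta$. Since $\log\frac1{4\delta}\ge\frac14\log\frac2\delta$, we obtain $R\gtrsim\min\{1,k\log(2/\delta)/T\}$. This proves the lemma when $D<256$.

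*Dependence on $D$.* Suppose $d=\lfloor D\rfloor\ge256$. Form $d$ disjoint groups of $\lfloor k/d\rfloor\ge k/(2d)$ classes each. Independently, each group is *active* with probability $1/2$, in which case one uniformly chosen class in it is hard. Take $\pi=\min\{1/2,\ k\log d/(64T)\}$.

Condition on the transcript, which consists of the random seed and the marks of all queried examples. Given the seed, a particular transcript is an intersection of events that each concern one group. The groups therefore remain independent.

Call a group *quiet* if it received at most $8T/d$ queries and none of them hit a mark. Let $n_y$ be the number of distinct examples queried in class $y$. For a quiet group, the posterior odds of being active equal the average of $(1-\pi)^{n_y}$ over its classes. By Jensen's inequality, these odds are at least $(1-\pi)^{16T/k}\ge d^{-1/2}$.

By Hoeffding's inequality, at least $d/4$ groups are inactive with probability at least $1-e^{-d/8}$. At most $d/8$ groups receive more than $8T/d$ queries, so in that case at least $d/8$ groups are quiet. Given any transcript with that many quiet groups, the probability that none of them is active is at most
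$$
(1+d^{-1/2})^{-d/8}\le2^{-\sqrt d/8}\le1/4.
$$
A hard class is thus missed with probability at least $\frac34(1-e^{-32})\ge2\delta$. Hence $R\gtrsim\min\{1,k\log D/T\}$. The two bounds combine because $\Gamma=\log(2/\delta)+\log D$. ∎

**Proof of the lower bounds in Theorem 1.** For (a), choose $\gamma\le1/2$ with $(1-\gamma)\kappa^{-5}\ge1-\xi$. We distinguish four cases.

- If $\varepsilon_n<\kappa\alpha$, then (13) gives $R\ge(1-\xi)\varepsilon_n$.
- If $C$ is below the constant that Lemma 4 requires for $\rho_\gamma$, then (5) gives $\varepsilon_n\le c_\gamma r_n$, and the bound is trivial.
- If $\varepsilon_n\ge\kappa\alpha$ and $n\varepsilon_n<h_\gamma$, then (14) and $\Lambda\le k\alpha$ give $\varepsilon_n\le c_\gamma\min\{1,k\alpha\}/n$. The bound is again trivial.
- In the remaining case, Lemmas 4 and 5 give $R\ge(1-\xi)\varepsilon_n$.

For (b), we first show that $R\gtrsim\min\{1,k\alpha\}/n$. Take $\gamma=1/2$, give each class $N=\lceil5/(k\alpha)\rceil$ examples, and let the design be the identity matrix of order $kN$. With $x_0=\lceil5/\alpha\rceil\le kN$, every sequence of rows has $\mathbb P(X>x)\ge1-x/x_0$. So $\mathbb E\min\{X,x_0\}\ge x_0/2\ge W$, and the design is $3$-slow. Its value is at least
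$$
\frac1{Nn}\ge\frac{\min\{1,k\alpha\}}{6n}.
$$
Lemma 4 gives the claim when $C$ exceeds a universal constant. For smaller $C$ it follows from Lemma 6, since then $k\alpha\lesssim k\Gamma/T$.

Combining this with Lemma 6 yields $R\gtrsim\min\{1,r_n\}$, which finishes the proof if $r_n\ge1$. If $r_n<1$, then $r_n\lesssim R$, and the lower bound in (a) with $\xi=1/2$ gives $\varepsilon_n\le2R+2c_{1/2}r_n\lesssim R$. Hence $R\gtrsim\min\{1,\varepsilon_n+r_n\}$. ∎
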